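# Differentially Private Bootstrap without Loss of Information: Sharp Conditions for Asymptotic Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) bootstrap methods usually protect the replicates of one statistic chosen in advance. We ask whether one private resample can replace the confidential sample for every statistical purpose. The goal is to turn $n$ observations from an unknown $P$ into $n$ private records whose joint law is close to $P^n$ in total variation. This is Le Cam equivalence between the private and the confidential experiment. For densities on $[0,1]^d$ with $s$-Hölder logarithm and any fixed privacy budget, we prove that the goal is attainable if and only if $s>d/2$, under both Gaussian DP (GDP) and pure DP. For $\mu$-GDP we show that the optimal distance, capped at one, has order $n^{1/2}(n\mu^2)^{-s/d}$ when $s<d$ and $n^{3d/(4s+2d)}/(n\mu^2)$ when $s>d$. The bounds match up to constants when $\mu^2\le1/\log n$ and up to a logarithmic factor otherwise. For a contingency table with $k$ cells of comparable probability, the corresponding order is $k^{3/2}/(n\mu^2)$. The upper bounds come from one Gaussian mechanism followed by resampling conditionally on its output, and the lower bounds apply to all mechanisms. When the distance vanishes, every confidence interval, test or bootstrap procedure can be run unchanged on the private records with the same asymptotic behavior.

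## 1. Introduction

Data about individuals are often collected once and analyzed many times, by people whose questions the curator cannot foresee. Differential privacy (Dwork et al., 2006) limits what these analyses can reveal about any one person. It does so by randomization, which changes sampling distributions and can invalidate standard errors and confidence intervals (CIs).

The bootstrap (Efron, 1979) is the natural candidate for a general remedy. Wang, Cheng and Awan (2025) add Gaussian noise to bootstrap replicates of a statistic, account for the privacy cost, and deconvolve the noise to estimate the sampling distribution. They prove validity of normal-approximation CIs for distributions with fixed finite support. Their method needs a sensitivity bound and a separate budget for each statistic. They leave open the accuracy of deconvolution, multivariate inference, and private versions of refined intervals such as $\mathrm{BC}_a$.

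Behind these questions lies a more basic one. Can the noise be removed from the sampling distribution of the *whole dataset*? Suppose a private mechanism returned $n$ records distributed almost exactly as $n$ fresh observations. Then no statistical method would need a private version. The requirement is strong, since the mechanism must hide every individual while losing essentially no information about the population. In particular, drawing $n$ independent records from an estimate of $P$ does not work, because it adds a second round of sampling error to the first.

**Our contributions.** We determine when such a mechanism exists in the standard nonparametric density model, and how accurate it can be.

1. For $s$-Hölder log-densities in dimension $d$ and a fixed budget, a lossless private resample exists exactly when $s>d/2$. For $s<d/2$, every private resample can be told from a real sample with probability tending to one, for some density in the model.
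2. We find the optimal total variation distance as a function of $n$ and $\mu$. It has an elbow at $s=d$. For $s\ne d$ this gives a necessary and sufficient condition on how fast the budget may shrink.
3. We solve the same problem for distributions on $k$ points, where $k$ may grow with $n$.

Our mechanism, the *conditional DP bootstrap*, resamples from a pilot distribution conditionally on a noisy sufficient statistic. An error in the pilot turns out to act exactly as a translation of that statistic. A dimension-free inequality, proved with the Euler–Maclaurin formula, shows that sampling variability conceals the translation. The lower bounds turn the small errors that privacy forces on many local statistics into one test of real against synthetic data.

**Related work.** Private resampling for a given statistic was studied by Brawner and Honaker (2018), Ferrando et al. (2022), Chadha et al. (2024), Dette and Graw (2025), Shoham et al. (2025) and Pandey et al. (2026). Smith (2011) showed that many asymptotically normal estimators can be privatized without first-order loss.

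Private density estimators and synthetic data are usually assessed by an estimation loss or a class of queries (Wasserman and Zhou, 2010; Lalanne et al., 2023; Ding et al., 2026). Such guarantees do not control the joint law of $n$ records. Private sampling does use total variation, but outputs far fewer records than it consumes (Raskhodnikova et al., 2021; Cheu and Nayak, 2025; Afzali et al., 2026). Sample amplification uses the same criterion without privacy (Axelrod et al., 2020). The work closest to our aim is Awan and Cai (2025). In parametric models of fixed dimension, they construct synthetic data that preserve efficient estimators and give evidence that the joint law converges. We know of no earlier nonparametric equivalence theorem under central DP, or matching lower bound.

Sampling data given a noisy statistic is an established idea. Barber and Janson (2022) use it with a plug-in parameter for testing, and Ju et al. (2022) use it for Bayesian inference from privatized data. Our criterion comes from Le Cam (1986). Nussbaum (1996) proved that one-dimensional density estimation is equivalent to white noise for $s>1/2$, and Brown and Zhang (1998) showed failure at $s=1/2$. We borrow Nussbaum's device of localizing each half of a sample with the other half. We do not use a white noise approximation.

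**Organization.** Section 2 gives definitions. Section 3 introduces the mechanism and a general error bound. Section 4 states the main theorems and their consequences for inference. Section 5 gives the general lower bound, and Section 6 concludes. Proofs are in the appendices.

## 2. Background in differential privacy and equivalence of experiments

Datasets $D,D'\in\mathcal X^n$ are *neighbors* if they differ in one record. We write $\Phi$ for the standard normal distribution function, $|\cdot|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. The distance between random variables means the distance between their laws.

**Definition 1** (Dong et al., 2022). A mechanism $\mathcal M$ is *$\mu$-GDP* if, for all neighbors $D,D'$ and events $E$,
$$\Pr[\mathcal M(D)\in E]\le\Phi\big(\Phi^{-1}(\Pr[\mathcal M(D')\in E])+\mu\big).$$
It is *$\varepsilon$-DP* if the left side is at most $e^\varepsilon\Pr[\mathcal M(D')\in E]$.

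We use the following standard facts (Dwork et al., 2006; Dong et al., 2022). Adding $N(0,I)$ noise to a statistic of $\ell_2$-sensitivity $\mu$ is $\mu$-GDP. Adding independent standard Laplace noise to a statistic of $\ell_1$-sensitivity $\varepsilon$ is $\varepsilon$-DP. Both guarantees survive post-processing. For datasets differing in $r$ records, the GDP inequality holds with $r\mu$. Finally, $\varepsilon$-DP implies $\mu$-GDP for a finite $\mu$ depending only on $\varepsilon$.

**Definition 2.** Let $\mathcal P$ be a model and let $\mathcal M$ map $\mathcal X^n$ to $\mathcal X^n$. Write $\mathcal M(P^n)$ for the law of $\mathcal M(D)$ when $D\sim P^n$. The *distortion* of $\mathcal M$ is
$$\sup_{P\in\mathcal P}\mathrm{TV}\big(\mathcal M(P^n),P^n\big).$$
Its infimum over all $\mu$-GDP mechanisms is denoted by $\tau_n(\mathcal P,\mu)$.

Privacy is required for all datasets, while the model enters only the utility guarantee.

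A release of any form is a randomization of $D$. Its Le Cam distance from the confidential experiment is therefore the least error with which a Markov kernel can turn it back into a sample from $P^n$. By post-processing, $\tau_n(\mathcal P,\mu)$ is the infimum of this distance over all $\mu$-GDP releases. Our lower bounds thus cover releases that are not synthetic datasets.

## 3. Analysis of conditional resampling

### 3.1 Resampling with a fixed pilot

Let $\nu$ be a probability measure on $\mathcal X$, and let $u:\mathcal X\to\mathbb R^m$ satisfy $|u(x)-u(x')|\le\mu$ for all $x,x'$. Define
$$S(D)=\sum_i u(x_i),\qquad P_v(dx)\propto e^{\langle v,u(x)\rangle}\nu(dx).$$
The curator releases $Y=S(D)+Z$ with $Z\sim N(0,I)$. If $D\sim P_v^n$, the conditional law of $D$ given $Y=y$ is
$$\mathcal K_v(y,dD)\propto\exp\big(-|y-S(D)|^2/2\big)\,P_v^n(dD).$$
A draw from $\mathcal K_v(Y,\cdot)$ would have law exactly $P_v^n$. Since $v$ is unknown, we use a pilot value $\hat v$.

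**Lemma 3.** *Let $D\sim P_v^n$, fix $\hat v$, and draw $D^*\sim\mathcal K_{\hat v}(Y,\cdot)$. Then $\mathrm{TV}(D^*,D)\le\mathrm{TV}(Y,\,Y+v-\hat v)$.*

The privacy noise alone bounds the right side by $|v-\hat v|/2$. The next lemma shows that the sampling noise helps as much as if it were Gaussian, whatever the dimension.

**Lemma 4.** *Let $n\ge3$ and $\mu^2\le1/\log n$. Let $D\sim P^n$ for an arbitrary $P$, and put $\Sigma=\mathrm{Cov}_P(u)$. For every $v\in\mathbb R^m$,*
$$\mathrm{TV}(Y,Y+v)\le9\sqrt{v^\top(I+n\Sigma)^{-1}v}.$$

The condition on $\mu$ ensures that the noise smooths out any lattice structure in $S(D)$.

### 3.2 The conditional DP bootstrap

A *pilot rule* maps a noisy average of $u$ to an estimate of $v$.

**Algorithm 1** (conditional DP bootstrap).

1. Split $D$ into $D_1,D_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $Z_1,Z_2,Z_3$ be independent $N(0,I)$ vectors.
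2. Compute $Y_i=S(D_i)+Z_i$ for $i=1,2$.
3. Apply the pilot rule to $Y_2/n_2$ to get $\hat v$. Draw $D_1^*\sim\mathcal K_{\hat v}(Y_1,\cdot)$, of size $n_1$.
4. Apply the pilot rule to $(S(D_1^*)+Z_3)/n_1$ to get $\hat v'$. Draw $D_2^*\sim\mathcal K_{\hat v'}(Y_2,\cdot)$, of size $n_2$.
5. Return $D^*=(D_1^*,D_2^*)$.

**Theorem 5.** *Algorithm 1 is $\mu$-GDP. Suppose that $n\ge6$, $\mu^2\le1/\log n$ and $D\sim P_v^n$. Let $\hat v_i$ be the pilot computed from $Y_i/n_i$, and let $\Sigma=\mathrm{Cov}_{P_v}(u)$. Then*
$$\mathrm{TV}(D^*,D)\le16\sum_{i=1}^2\mathbb E\sqrt{(\hat v_i-v)^\top(I+n\Sigma)^{-1}(\hat v_i-v)}.\tag{1}$$
*Suppose instead that $\|u(x)-u(x')\|_1\le\varepsilon$, and use standard Laplace noise in the algorithm and in the conditional law $\mathcal K$. Then the algorithm is $\varepsilon$-DP and*
$$\mathrm{TV}(D^*,D)\le\sqrt2\sum_{i=1}^2\mathbb E|\hat v_i-v|.\tag{2}$$

## 4. Statistical inference with the conditional DP bootstrap

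Throughout, $\bar\mu=\min\{\mu,(\log n)^{-1/2}\}$.

### 4.1 Smooth densities

For $g:[0,1]^d\to\mathbb R$, let $\|g\|_{C^s}$ be the usual Hölder norm. It bounds $g$, its derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of the highest of these derivatives with exponent $s-\lceil s\rceil+1$. Let
$$\mathcal H(s,L)=\{P\text{ with density }p\text{ on }[0,1]^d:\ \|\log p\|_{C^s}\le L\}.$$
Up to a change of constants, this is a Hölder ball of densities bounded away from zero. Put $k_n=n^{d/(2s+d)}$ and
$$R_n(\mu)=\begin{cases}n^{1/2}(n\mu^2)^{-s/d},&s\le d,\\[2pt] k_n^{3/2}/(n\mu^2),&s\ge d.\end{cases}$$

**Theorem 6** (main theorem). *Fix $d\ge1$ and $s,L,\mu_0>0$. There are $c,C,n_0>0$ such that, for $n\ge n_0$ and $0<\mu\le\mu_0$,*
$$c\min\{1,R_n(\mu)\}\ \le\ \tau_n(\mathcal H(s,L),\mu)\ \le\ C\,R_n(\bar\mu),$$
*with an extra factor $(\log n)^{3/2}$ on the right when $s=d$. For $s>d/2$ the upper bound is attained by Algorithm 1. Moreover, if $\mu_n\le\mu_0$ and $R_n(\mu_n)\to\infty$, then $\tau_n(\mathcal H(s,L),\mu_n)\to1$.*

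**Corollary 7.** *Write $\tau_n$ for the optimal distortion over $\mathcal H(s,L)$.*

1. *For fixed $\mu$, $\tau_n\to0$ if and only if $s>d/2$. If $s<d/2$, then $\tau_n\to1$.*
2. *For fixed $\mu$, $\tau_n=o(n^{-1/2})$ if and only if $s>d$.*
3. *For $s\ne d$ and any bounded sequence $\mu_n$, $\tau_n\to0$ if and only if $\mu_nn^\alpha\to\infty$, where*
$$\alpha=\frac12-\max\Big\{\frac d{4s},\ \frac{3d}{8s+4d}\Big\}.$$

**Remark 8.** Noisy projection estimators attain the non-private $L^2$ rate once $n\mu^2\ge k_n$; see Lalanne et al. (2023) and the pilot in Appendix B. Equivalence requires $n\mu^2$ to be larger by a power of $n$. Privacy can therefore be free for estimating the density while still destroying information about it.

The threshold $d/2$ does not depend on knowing the smoothness, or on using GDP.

**Proposition 9.**

1. *For fixed $\mu$, there is a $\mu$-GDP mechanism depending only on $(n,d,\mu)$ whose distortion tends to zero over every $\mathcal H(s,L)$ with $s>d/2$.*
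2. *For $s>d/2$ and $\varepsilon\le1$, there is an $\varepsilon$-DP mechanism with distortion at most $C\varepsilon^{-1}n^{-(2s-d)/(4s+2d)}$ over $\mathcal H(s,L)$. For $s\le d/2$ and any fixed $\varepsilon$, no sequence of $\varepsilon$-DP mechanisms has vanishing distortion.*

### 4.2 Distributions with finite support

Let $\mathcal T(k,L)$ be the set of distributions on $\{1,\dots,k\}$ whose cell probabilities lie in $[e^{-L}/k,\,e^L/k]$.

**Theorem 10.** *Fix $L,\mu_0>0$. There are $c,C,n_0>0$ such that, for $n\ge n_0$, $k\ge2$ and $0<\mu\le\mu_0$,*
$$c\min\Big\{1,\frac{k^{3/2}}{n\mu^2}\Big\}\le\tau_n(\mathcal T(k,L),\mu)\le C\,\frac{k^{3/2}}{n\bar\mu^2}.$$

The noise in a single cell is negligible as long as $k\ll n\mu^2$. The table as a whole starts to lose information much earlier, at about $(n\mu^2)^{2/3}$ cells.

### 4.3 Confidence intervals and point estimates

Let $\mathcal A$ be any procedure, possibly randomized, and let $D^*$ come from a mechanism with distortion $\tau$. By data processing,
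$$\sup_{P\in\mathcal P}\mathrm{TV}\big(\mathcal A(D^*),\mathcal A(D)\big)\le\tau.$$
Coverage, size, power and the distribution of interval lengths all change by at most $\tau$. No sensitivity bound or regularity of $\mathcal A$ is needed. It may be Efron's bootstrap with any number of replicates, unregularized quantile regression, a simultaneous confidence band, or a whole adaptive analysis by someone who sees only $D^*$.

When $s>d$ and $\mu$ is fixed, Corollary 7 preserves higher-order accuracy too. Whenever a non-private interval, such as $\mathrm{BC}_a$, has coverage error $o(n^{-1/2})$, so does the same interval computed from $D^*$.

Distortion compares only marginal laws. Even so, it forces agreement with the realized confidential sample. Let $\mathbb P_n$ and $\mathbb P_n^*$ be the empirical measures of $D$ and $D^*$.

**Proposition 11.** *Suppose the distortion over $\mathcal H(s,L)$ tends to zero, and let $\|\log p\|_{C^s}<L$. Then $\sqrt n(\mathbb P_n^*-\mathbb P_n)f\to0$ in probability for every $f\in L^2(P)$. Consequently, every asymptotically linear estimator satisfies $\hat\theta(D^*)=\hat\theta(D)+o_P(n^{-1/2})$.*

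## 5. Limits of private resampling

Both lower bounds follow from one result about a hypercube of distributions. Let $\nu$ be a probability measure and let $\psi_1,\dots,\psi_k:\mathcal X\to[-1,1]$ have disjoint supports. Assume the following for an integer $M\ge2$ and a constant $b>0$.

- **(H1)** Under $\nu$, each $\psi_j$ has a symmetric law, and $\nu(\psi_j\ne0)\le1/k$.
- **(H2)** For each $j$ there are sets $A_{j1},\dots,A_{jM}$, each of $\nu$-mass at least $b/k$, with $\inf_{A_{j,m+1}}\psi_j-\sup_{A_{jm}}\psi_j\ge1/(2M)$ for $m<M$.

For $\omega\in\{\pm1\}^k$, let $P_\omega\propto\exp(a\sum_j\omega_j\psi_j)\,\nu$.

**Proposition 12.** *There are $\eta,c>0$, depending only on $(M,b,\mu_0)$, with the following property. Suppose*
$$\mu\le\mu_0,\qquad 1\le k\le\eta n\mu^2,\qquad 0<a\le\eta\sqrt{k/n},$$
*and put $\xi=ka/(\sqrt n\mu^2)$. Then $\tau_n(\{P_\omega\},\mu)\ge c\min\{1,\xi\}$. Along any sequence with $\xi\to\infty$, we have $\liminf\tau_n\ge\kappa_M$. Here $\kappa_M$ depends only on $(M,\mu_0)$ and tends to one as $M\to\infty$.*

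The quantity $\xi$ has a simple meaning. Privacy forces an error of order $a/\mu$ in the posterior log-odds of each $\omega_j$. Together these errors lower the log posterior probability of the true $\omega$ by about $ka^2/\mu^2$. In a real sample, that log probability fluctuates by at most order $a\sqrt n$. The ratio of the two is $\xi$.

## 6. Conclusion

A single private resample can stand in for a sample from a smooth density exactly when $s>d/2$. In that range, a Gaussian mechanism followed by conditional resampling is optimal up to logarithms, and up to constants when $s\ne d$ and $\mu^2\le1/\log n$.

Several questions remain. We have not removed the logarithmic gaps for $\mu^2>1/\log n$ or at $s=d$, although they do not affect Corollary 7. Our densities are bounded away from zero, and small densities may change the thresholds. We also do not analyze the cost of sampling from $\mathcal K_{\hat v}$. The record-by-record updates of Ju et al. (2022) target this type of law. An approximate sampler leaves privacy intact and adds its own total variation error to the distortion.

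## Appendix A. Proofs for Section 3

**Proof of Lemma 3.** As a measure in $D$, $\mathcal K_v(y,\cdot)$ is proportional to
$$\exp\big(\langle y+v,S(D)\rangle-|S(D)|^2/2\big)\,\nu^n(dD).$$
Hence $\mathcal K_v(y,\cdot)=\mathcal K_{\hat v}(y+v-\hat v,\cdot)$. The kernel $\mathcal K_{\hat v}$ thus sends $Y+v-\hat v$ to the law $P_v^n$, and it sends $Y$ to the law of $D^*$. Data processing finishes the proof. ∎

**Proof of Lemma 4.** The main step is to show that, for bounded $h$ with $Ph=0$ and $w=P(hu)$,
$$\mathrm{TV}(Y,Y+w)\le8\|h\|_{L^2(P)}/\sqrt n.\tag{3}$$

*Step 1: reduction to a derivative.* Take a measurable $f:\mathbb R^m\to[0,1]$ and set $F(y)=\mathbb Ef(y+Z)$. This function is smooth with bounded derivatives. Let $S_j$ denote a sum of $j$ independent copies of $u(X)$, where $X\sim P$. It suffices to bound $|\mathbb E\,\partial_wF(S_n)|$ by the right side of (3), uniformly in $f$. Indeed, we can then apply the bound to $f(\cdot+tw)$ and integrate over $t\in[0,1]$.

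Let $X,X'\sim P$ be independent of each other and of $S_{n-1}$. Put $\Delta=u(X)-u(X')$, so that $|\Delta|\le\mu$. Since $Ph=0$, we have $\mathbb E[h(X)\Delta\mid X']=w$. Therefore
$$\mathbb E\,\partial_wF(S_n)=\mathbb E\big[h(X)\,\partial_\Delta F(S_{n-1}+u(X'))\big].\tag{4}$$

*Step 2: from a derivative to a difference.* Let $B_r(t)$ be the Bernoulli polynomials and $B_r=B_r(0)$. They satisfy $\sup_{[0,1]}|B_r(t)|/r!\le4(2\pi)^{-r}$. For smooth $G$ and $N\ge1$, the Euler–Maclaurin formula reads
$$G'(0)=\sum_{r=0}^N\frac{B_r}{r!}\big[G^{(r)}(1)-G^{(r)}(0)\big]-\frac1{N!}\int_0^1B_N(1-t)\,G^{(N+1)}(t)\,dt.$$
Take $N=\lceil\log n\rceil$, so that $\mu^2(N+1)\le3$, and take $G(t)=F(y+t\Delta)$. We may assume $\Delta\ne0$. Gaussian integration by parts gives
$$G^{(r)}(t)=|\Delta|^r\,\mathbb E\big[f(y+t\Delta+Z)\,\mathrm{He}_r(\langle\Delta,Z\rangle/|\Delta|)\big],$$
where the Hermite polynomials $\mathrm{He}_r$ are orthogonal with second moments $r!$. Define
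$$H_\Delta(Z)=\sum_{r=0}^N\frac{B_r}{r!}|\Delta|^r\,\mathrm{He}_r(\langle\Delta,Z\rangle/|\Delta|),$$
and set $H_0=1$. We obtain
$$\partial_\Delta F(y)=\mathbb E\big[H_\Delta(Z)\{f(y+\Delta+Z)-f(y+Z)\}\big]+\mathrm{rem}.\tag{5}$$
Using $r!\le(N+1)^r$ for $r\le N+1$,
$$\mathbb EH_\Delta(Z)^2\le16\sum_{r\ge0}\Big(\frac3{4\pi^2}\Big)^r\le18,\qquad|\mathrm{rem}|\le4(2\pi)^{-N}3^{(N+1)/2}\le7e^{-N}\le\frac7n.$$

*Step 3: one record has small average influence.* For fixed $z$, let $f_z(x)=\mathbb Ef(S_{n-1}+u(x)+z)$. The $n$ variables $f_z(X_i)-Pf_z$ are mutually orthogonal projections of the centered variable $f(S_n+z)$. Bessel's inequality gives $n\,\mathrm{Var}_P(f_z)\le1/4$. Hence $\mathbb E\{f_Z(X)-f_Z(X')\}^2\le1/(2n)$.

Substitute (5) into (4), average over $S_{n-1}$, and apply Cauchy–Schwarz:
$$|\mathbb E\,\partial_wF(S_n)|\le\big|\mathbb E[h(X)H_\Delta(Z)\{f_Z(X)-f_Z(X')\}]\big|+\frac{7\|h\|_{L^2(P)}}n\le\Big(\frac3{\sqrt n}+\frac7n\Big)\|h\|_{L^2(P)}.$$
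This proves (3).

*Step 4: general translations.* Put $z=(I+n\Sigma)^{-1}v$ and $h=n\langle z,u-Pu\rangle$. Then $v=z+P(hu)$ and $\|h\|_{L^2(P)}^2=n^2z^\top\Sigma z$. The Gaussian noise gives $\mathrm{TV}(Y,Y+z)\le|z|/2$. With (3),
$$\mathrm{TV}(Y,Y+v)\le|z|/2+8\sqrt{nz^\top\Sigma z}\le9\sqrt{z^\top(I+n\Sigma)z}.$$
The last quadratic form equals $v^\top(I+n\Sigma)^{-1}v$. ∎

**Proof of Theorem 5.** A record affects only one of the two sums. So $(Y_1,Y_2)$ is a Gaussian mechanism with sensitivity $\mu$, and the rest is post-processing.

Let $e(\hat v)=16\{(\hat v-v)^\top(I+n\Sigma)^{-1}(\hat v-v)\}^{1/2}$. Since $n_i\ge\max\{3,n/3\}$ and $9\sqrt3\le16$, Lemmas 3 and 4 show that resampling either half with a fixed pilot $\hat v$ has error at most $e(\hat v)$. The variable $Y_2$ is independent of $(D_1,Y_1)$. Conditioning on it gives
$$\mathrm{TV}\big((D_1^*,Y_2),(D_1,Y_2)\big)\le\mathbb E\,e(\hat v_2).$$
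Apply step 4 of the algorithm to both pairs, keeping the first component. The first pair yields $D^*$. For the second pair, the pilot is computed from $(D_1,Z_3)$, so it is independent of $Y_2$ and distributed as $\hat v_1$. Conditioning on $(D_1,Z_3)$ shows that the result is within $\mathbb E\,e(\hat v_1)$ of $P_v^n$. The triangle inequality gives (1).

For Laplace noise, privacy follows in the same way. Fix $\hat v$ and put $w=v-\hat v$. Given $Y$, the density of $\mathcal K_{\hat v}$ with respect to $\mathcal K_v$ is proportional to $e^{-\langle w,S\rangle}$, and hence to $e^{\langle w,Z\rangle}$. Thus
$$\mathrm{KL}\big(\mathcal K_v(Y,\cdot)\,\|\,\mathcal K_{\hat v}(Y,\cdot)\big)=\log\mathbb E[e^{\langle w,Z\rangle}\mid Y]-\mathbb E[\langle w,Z\rangle\mid Y].$$
If $|w|^2\le1/2$, Jensen's inequality bounds the mean of this divergence by $-\sum_l\log(1-w_l^2)\le2|w|^2$. By Pinsker's inequality, the resampling error is then at most $|w|$. So it is at most $\sqrt2|w|$ for every $w$. Repeating the previous paragraph gives (2). ∎

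## Appendix B. Proofs for Section 4

The lower bounds in Theorems 6 and 10 are proved in Appendix C.

### B.1 Upper bound in Theorem 6

We may assume $R_n(\bar\mu)<1$, since otherwise the bound is trivial. This forces $s>d/2$ and $n\bar\mu^2\ge1$.

*Features.* For $j\ge0$, let $V_j$ consist of the functions that are polynomials of degree at most $\lceil\max\{s,d\}\rceil$ on each dyadic cube of side $2^{-j}$. Let $V_{-1}$ be the constants, and let $\Pi_j$ be the orthogonal projection onto $V_j$ in Lebesgue $L^2$. Choose an orthonormal basis $(\varphi_{jl})_l$ of $V_j\ominus V_{j-1}$. For $j\ge1$, choose it so that each element is supported on one cube of side $2^{-(j-1)}$. Scaling and Taylor's theorem give
$$\sum_l\varphi_{jl}(x)^2\le C_02^{jd},\qquad\sum_l|\varphi_{jl}(x)|\le C2^{jd/2},\qquad\|f-\Pi_jf\|_\infty\le C2^{-js}\|f\|_{C^s}.\tag{6}$$

Let $K=\lceil(4/d)\log_2n\rceil$. For positive weights with $\sum_{j=0}^Kw_j\le1$, set
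$$\sigma_j^2=\frac{4C_02^{jd}}{w_j\bar\mu^2},\qquad u(x)=\big(\varphi_{jl}(x)/\sigma_j\big)_{0\le j\le K,\;l}.$$
Then $|u(x)|\le\bar\mu/2$, so Algorithm 1 is $\bar\mu$-GDP. We take $\nu$ to be Lebesgue measure.

*Reduction to the exponential family.* Let $g=\log p$ and $v_{jl}=\sigma_j\langle g,\varphi_{jl}\rangle$. The density $p_v$ of $P_v$ is proportional to $e^{\Pi_Kg}$. Since $2^{-Ks}\le n^{-2}$, we have $\|p_v-p\|_\infty\le Cn^{-2}$ and $\mathrm{TV}(P_v^n,P^n)\le C/n$. Replacing $P$ by $P_v$ in both the input and the target therefore costs $O(1/n)=O(R_n(\bar\mu))$.

The density $p_v$ is bounded below, and the $\varphi_{jl}$ are orthonormal and orthogonal to constants. Hence $\Sigma\succeq c\,\mathrm{diag}(\sigma_j^{-2})$. A pilot function $\hat g$ defines $\hat v_{jl}=\sigma_j\langle\hat g,\varphi_{jl}\rangle$. Put $e_j=\|(\Pi_j-\Pi_{j-1})(\hat g-g)\|_2$. By (1) and Jensen's inequality, it suffices to bound the square root of
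$$U=\sum_{j=0}^K\min\{\sigma_j^2,\ \sigma_j^4/n\}\,\mathbb Ee_j^2\tag{7}$$
for the pilot from either half.

*Case $d/2<s<d$.* Take $\hat g=0$, so that $e_j\le C2^{-js}$. Let
$$J_*=\lfloor d^{-1}\log_2(n\bar\mu^2)\rfloor,\qquad\gamma=\tfrac12\min\{d-s,\ 2s-d\},\qquad w_j=c_\gamma2^{-\gamma|j-J_*|},$$
where $c_\gamma$ makes the weights sum to one over all integers $j$. Then $\sigma_j^2\le Cn2^{d(j-J_*)+\gamma|j-J_*|}$. Use the second term of the minimum for $j\le J_*$ and the first for $j>J_*$:
$$U\le Cn2^{-2sJ_*}\Big(\sum_{i\ge0}2^{-2(d-s-\gamma)i}+\sum_{i\ge1}2^{-(2s-d-\gamma)i}\Big)\le CR_n(\bar\mu)^2.$$

*Case $s=d$.* Take $\hat g=0$ and $w_j=1/(K+1)$. For later use, allow any $s\in(d/2,d]$. Since $\min\{t,t^2\}\le t^{2s/d}$ for $t>0$,
$$U\le C\sum_{j=0}^Kn(\sigma_j^2/n)^{2s/d}2^{-2js}\le C(K+1)^{1+2s/d}R_n(\bar\mu)^2.\tag{8}$$
At $s=d$ this is the claimed bound.

*Case $s>d$.* Let
$$J=\lfloor(2s+d)^{-1}\log_2n\rfloor,\qquad\gamma=\tfrac12\min\{d,\ s-d\},\qquad w_j=c_\gamma2^{-\gamma|j-J|}.$$
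Then $2^{Jd}\asymp k_n$ and $2^{-2sJ}\asymp k_n/n$. From a noisy average $\bar Y=Y_i/n_i$, form
$$\hat p=1+\sum_{j\le J}\sum_l\sigma_j\bar Y_{jl}\varphi_{jl},\qquad\hat g=\Pi_J\log[\hat p],$$
where $[\,\cdot\,]$ clips to $[e^{-L},e^L]$.

The estimator $\hat p$ is unbiased for $\Pi_Jp_v$, and $\|p\|_{C^s}\le C$. For $j\le J$ we have $\sigma_j^2\le Ck_n/\bar\mu^2\le Cn$, because $R_n(\bar\mu)<1$. Thus
$$\mathbb E\|\hat p-p\|_2^2\le C2^{-2sJ}+C\sum_{j\le J}2^{jd}\Big(\frac1n+\frac{\sigma_j^2}{n^2}\Big)\le C2^{-2sJ}.$$
Also $\|\hat g-\Pi_Jg\|_2\le e^L\|\hat p-p\|_2$. For $j>J$ the pilot has no component, so (6) applies. Therefore
$$\mathbb Ee_j^2\le C2^{-2s\max\{j,J\}}.\tag{9}$$
Using the second term of the minimum in (7),
$$U\le C\frac{k_n^2}{n\bar\mu^4}\cdot\frac{k_n}n\Big(\sum_{i\ge0}2^{-2(d-\gamma)i}+\sum_{i\ge1}2^{-2(s-d-\gamma)i}\Big)\le CR_n(\bar\mu)^2.\qquad∎$$

### B.2 Remaining proofs

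**Proof of Corollary 7.** We have $R_n(\mu)=(\mu n^\alpha)^{-2\min\{s/d,1\}}$, and $\alpha>0$ exactly when $s>d/2$. When $\alpha>0$, the conditions $\mu_nn^\alpha\to\infty$ and $\bar\mu_nn^\alpha\to\infty$ are equivalent. Parts 1 and 3 now follow from Theorem 6. For part 2, note that $2\alpha\min\{s/d,1\}>1/2$ exactly when $s>d$. ∎

**Proof of Proposition 9.** The mechanism behind (8) depends only on $(n,d,\mu)$. For fixed $\mu$, the bound (8) tends to zero for every $s\in(d/2,d]$. For $s>d$, the model is contained in some $\mathcal H(d,L')$. This proves part 1.

For part 2, use Laplace noise with the pilot and the level $J$ from the case $s>d$. Set
$$\sigma_j^2=C_1\varepsilon^{-2}2^{jd+\gamma|j-J|},\qquad\gamma=\tfrac12\min\{d,\ 2s-d\}.$$
By (6), $\|u(x)\|_1\le\varepsilon/2$ when $C_1$ is large. The claimed bound equals $Ck_n/(\varepsilon\sqrt n)$, so we may assume $k_n^2\le n\varepsilon^2$. Then $\sigma_j^2\le Cn$ for $j\le J$, and (9) holds as before. Hence
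$$\mathbb E|\hat v-v|^2=\sum_j\sigma_j^2\,\mathbb Ee_j^2\le C\varepsilon^{-2}2^{J(d-2s)},$$
and (2) gives the bound. Impossibility for $s\le d/2$ follows from Theorem 6, since pure DP implies GDP. ∎

**Upper bound in Theorem 10.** We may assume $k\le n\bar\mu^2$. Let $\nu$ be uniform, and let $u(x)$ be $\bar\mu/\sqrt2$ times the $x$th coordinate vector. Put $\hat p=\sqrt2\,\bar Y/\bar\mu$. Then
$$\mathbb E|\hat p-p|^2\le\frac1{n_i}+\frac{2k}{n_i^2\bar\mu^2}\le\frac Cn.$$
Clip $\hat p$ to $[e^{-L}/k,e^L/k]$. Let $\hat v$ and $v$ be $\sqrt2/\bar\mu$ times the vectors of clipped and true log-probabilities, each centered to have sum zero. Then $\mathbb E|\hat v-v|^2\le Ck^2/(n\bar\mu^2)$. Also
$$\Sigma\succeq c\,(\bar\mu^2/k)\,(I-\mathbf 1\mathbf 1^\top/k).$$
The quadratic form in (1) therefore has mean at most $Ck^3/(n^2\bar\mu^4)$. ∎

**Proof of Proposition 11.** First let $f$ be smooth, with $Pf=0$ and $Pf^2=\sigma^2$. For fixed $t$, the law $P_{t,n}\propto e^{tf/\sqrt n}P$ lies in $\mathcal H(s,L)$ for large $n$. Put $A_n=\sqrt n\,\mathbb P_nf$ and $A_n^*=\sqrt n\,\mathbb P_n^*f$. Under $P_{t,n}$, the variable $A_n$ converges to $N(t\sigma^2,\sigma^2)$. Since the distortion vanishes, so does $A_n^*$.

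Let $(A,A^*)$ be any subsequential joint limit under $P$. The log-likelihood ratio of $(D,D^*)$ under $P_{t,n}$ against $P$ is $tA_n-t^2\sigma^2/2+o(1)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $A_n^*$ under $P_{t,n}$ is the law of $A^*$ reweighted by $e^{tA-t^2\sigma^2/2}$. Hence
$$\mathbb E[A^*e^{tA-t^2\sigma^2/2}]=t\sigma^2\quad\text{for all }t.$$
Differentiating at zero gives $\mathbb E[AA^*]=\sigma^2$. Both variables are $N(0,\sigma^2)$, so $A=A^*$ almost surely.

For $f\in L^2(P)$, take a smooth approximation $f'$. The variable $\sqrt n(\mathbb P_n-P)(f-f')$ has second moment at most $\|f-f'\|_{L^2(P)}^2$, and its starred version has the same law up to $o(1)$. This extends the result to $f$. Finally, an asymptotically linear expansion transfers from $D$ to $D^*$ by total variation. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Proposition 12

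Let $\mathcal M$ be $\mu$-GDP with distortion $\tau$. Draw $\omega$ from the uniform law $\pi$ on $\{\pm1\}^k$, then $D\sim P_\omega^n$, then $D^*=\mathcal M(D)$. We have
$$\mathrm{TV}\big((\omega,D),(\omega,D^*)\big)\le\tau.\tag{10}$$
The hypotheses give $a\le\eta^{3/2}\mu$. We take $\eta\le1$ small enough that $a\le\min\{1,\mu\}$.

*Step 1: the posterior.* By (H1), the normalizing constant of $P_\omega$ is $1+\sum_j\int(\cosh(a\psi_j)-1)\,d\nu$, which does not depend on $\omega$. The density $dP_\omega/d\nu$ lies in $[e^{-2a},e^a]$. With $T_j(D)=a\sum_i\psi_j(x_i)$, the posterior density of $\omega$ with respect to $\pi$ is
$$W(\omega,D)=\prod_{j=1}^k\frac{e^{\omega_jT_j(D)}}{\cosh T_j(D)}.$$
We write $T_j,W$ for the values at $D$, and $T_j^*,W^*$ for those at $D^*$. Given $(D,D^*)$, the $\omega_j$ are independent with means $\tanh T_j$.

By (H1), $|P_\omega\psi_j|\le2a/k$ and $P_\omega\psi_j^2\le3/k$. Since $na^2/k\le\eta^2$, it follows that $\mathbb ET_j^2\le7\eta^2$.

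The law of the vector $(\omega_j\psi_j(X))_j$ under $P_\omega$ does not depend on $\omega$. So neither does $m_0=\mathbb E[\log W\mid\omega]$. Replacing one record changes $\log W$ by at most $4a$. The Efron–Stein inequality then gives
$$\mathbb E(\log W-m_0)^2\le4na^2.\tag{11}$$

*Step 2: privacy perturbs many coordinates.* Let $\delta=a/(4M\mu)\le1$ and $r=\lceil1/\mu\rceil$. Then $r\mu\le1+\mu_0$, and $r\le n$ for small $\eta$. Fix $j$ and $\omega$.

Choose a uniform $r$-subset $I$ of the record indices. For $m=1,\dots,M$, form $D^{(m)}$ from $D$ by redrawing the records in $I$ independently from $P_\omega(\cdot\mid A_{jm})$. Let $q=P_\omega(A_{jm})\ge e^{-2}b/k$, and let $I'$ be an independent copy of $I$. The density of $D^{(m)}$ with respect to $P_\omega^n$ has second moment
$$\mathbb E\,q^{-|I\cap I'|}\le\sum_{t=0}^r\binom rt\Big(\frac r{nq}\Big)^t\le e^{r^2/(nq)}\le e^{C\eta}.$$
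Hence $\mathrm{TV}(D^{(m)},D)\le C\sqrt\eta$.

Now condition on $D^{(1)},\dots,D^{(M)}$. By (H2), the numbers $T_j(D^{(m)})$ are at least $ra/(2M)\ge2\delta$ apart. The sets
$$E_m=\{D':|T_j(D')-T_j(D^{(m)})|<\delta\}$$
are therefore disjoint. Each $D^{(m)}$ differs from $D^{(1)}$ in at most $r$ records. The function $\Psi(t)=\Phi(\Phi^{-1}(t)+1+\mu_0)$ is increasing and concave, so group privacy gives
$$\frac1M\sum_m\Pr[\mathcal M(D^{(m)})\in E_m]\le\frac1M\sum_m\Psi\big(\Pr[\mathcal M(D^{(1)})\in E_m]\big)\le\Psi(1/M).$$
Put $\beta=\Psi(1/M)\in(0,1)$. Averaging, and replacing each $D^{(m)}$ by $D$, yields
$$\Pr[|T_j^*-T_j|<\delta]\le\beta+C\sqrt\eta.$$

Let $\mathcal G=\{j:|T_j|\le1,\ |T_j^*-T_j|\ge\delta\}$. For small $\eta$,
$$\Pr[j\notin\mathcal G]\le\beta+C\sqrt\eta+7\eta^2\le\beta^{1/2}.$$
Set $\kappa_M=1-\beta^{1/4}$, which tends to one as $M\to\infty$. By Markov's inequality, the event $\mathcal E=\{|\mathcal G|\ge\kappa_Mk\}$ has probability at least $\kappa_M$. Define $\lambda>0$ by $\lambda^2=\kappa_Mk\delta^2$. Then
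$$\lambda\le a\sqrt n,\qquad\frac{\lambda^2}{a\sqrt n}=\frac{\kappa_M}{16M^2}\,\xi.\tag{12}$$

*Step 3: the log posterior changes.* Let $\Lambda=\log W-\log W^*$, and condition on a pair $(D,D^*)$ in $\mathcal E$.

The conditional mean of $e^{-\Lambda/2}$ is $\int\sqrt{WW^*}\,d\pi$, a product of $k$ Hellinger affinities. Two laws at total variation distance $t$ have affinity at most $e^{-t^2/2}$. For $j\in\mathcal G$, the distance is
$$\tfrac12|\tanh T_j-\tanh T_j^*|\ge\delta/(2\cosh^22).$$
So the product is at most $e^{-2c_1\lambda^2}$ for an absolute $c_1>0$. By Markov's inequality,
$$\Pr[\Lambda\le2c_1\lambda^2\mid D,D^*]\le e^{-c_1\lambda^2}.\tag{13}$$

We need a second bound for small $\lambda$. Obtain $\Lambda'$ from $\Lambda$ by replacing each $\omega_j$ with $j\in\mathcal G$ by a conditionally independent copy $\omega_j'$. Then
$$\Lambda-\Lambda'=\sum_{j\in\mathcal G}(\omega_j-\omega_j')(T_j-T_j^*).$$
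Let $Q=\sum_{j\in\mathcal G}(T_j-T_j^*)^2\ge\lambda^2$. The difference has second moment at least $2Q/\cosh^21\ge0.8Q$ and fourth moment at most $48Q^2$. By the Paley–Zygmund inequality, $|\Lambda-\Lambda'|\ge\lambda/2$ with probability at least an absolute constant. Since $\Lambda$ and $\Lambda'$ have the same conditional law, $|\Lambda|\ge\lambda/4$ with at least half that probability.

Use this bound when $\lambda\le1$ and (13) when $\lambda>1$. Removing the conditioning gives, for some $c_2\in(0,1)$,
$$\Pr\big[|\Lambda|\ge c_2\max\{\lambda,\lambda^2\}\big]\ge c_2.\tag{14}$$

*Step 4: a bounded test detects the change.* For $t\in\mathbb R$, define
$$h_t(\omega,D)=\mathbf 1\{W(\omega,D)>e^t\}-e^t\,\pi\{\omega':W(\omega',D)>e^t\}.$$
Since $\int W\,d\pi=1$, this function takes values in $[-1,1]$. Conditioning on $(D,D^*)$ gives
$$\mathbb E\big[h_t(\omega,D)-h_t(\omega,D^*)\big]=\mathbb E\int(W-e^t)\big(\mathbf 1\{W>e^t\}-\mathbf 1\{W^*>e^t\}\big)\,d\pi.$$
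The integrand is nonnegative, and it equals $|W-e^t|$ when $e^t$ lies strictly between $W$ and $W^*$. By (10),
$$2\tau\ge\mathbb E\big[\,|1-e^{t-\log W}|\ \mathbf 1\{t\text{ is strictly between }\log W\text{ and }\log W^*\}\big].\tag{15}$$

Let $\rho=a\sqrt{8n/c_2}$ and $\zeta=\min\{\rho,\ c_2\max\{\lambda,\lambda^2\}\}$. By (11) and (14), with probability at least $c_2/2$ we have both $|\log W-m_0|\le\rho$ and $|\Lambda|\ge\zeta$. Integrate (15) over $t\in[m_0-2\rho,m_0+2\rho]$ and use $|1-e^z|\ge1-e^{-|z|}$:
$$8\rho\tau\ge\frac{c_2}2\int_0^\zeta(1-e^{-z})\,dz\ge c\min\{\zeta^2,\zeta\}.$$
By (12), $\lambda\le\rho$. If $\lambda\le1$, then $\zeta=c_2\lambda$ and $\tau\ge c\lambda^2/\rho$. If $\lambda>1$, then $\zeta\ge c_2\min\{\rho,\lambda^2\}\ge c_2$, and $\tau\ge c\min\{1,\lambda^2/\rho\}$. In both cases (12) gives $\tau\ge c\min\{1,\xi\}$.

*Step 5: the case $\xi\to\infty$.* By (12), both $\lambda^2/(a\sqrt n)$ and $\lambda$ tend to infinity. By (11), $|\log W-m_0|<c_1\lambda^2$ with probability tending to one. Combining this with (13), we get $\log W^*<m_0-c_1\lambda^2$ with probability at least $\kappa_M-o(1)$. The same inequality for $\log W$ has probability $o(1)$. So (10) gives $\tau\ge\kappa_M-o(1)$. ∎

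### C.2 Lower bounds in Theorems 6 and 10

The optimal distortion is nonincreasing in $\mu$, so we may increase $\mu$ when proving a lower bound.

**Theorem 6.** If $n\mu^2<\log n$, increase $\mu$ to $\sqrt{(\log n)/n}$. At this value $R_n\to\infty$, so it suffices to treat $n\mu^2\ge\log n$.

Fix a smooth function $\psi$ with compact support in $(0,1)^d$ and maximum $1$ that is odd under $x_1\mapsto1-x_1$. Let $k$ be the $d$th power of an integer. Split $[0,1]^d$ into $k$ equal cubes, and let $\psi_j$ be the rescaled copy of $\psi$ on cube $j$. With $\nu$ equal to Lebesgue measure, (H1) holds. For each $M$, (H2) holds with
$$A_{jm}=\{(2m-1)/(2M)\le\psi_j\le m/M\}$$
and some $b=b(M)>0$.

Take $a=\eta'\min\{k^{-s/d},\sqrt{k/n}\}$ with $\eta'\le\eta$. The log-density of $P_\omega$ has $C^s$ norm at most $Cak^{s/d}$. So all $P_\omega$ lie in $\mathcal H(s,L)$ when $\eta'$ is small.

For $s\le d$, let $k$ be the largest $d$th power at most $\eta n\mu^2$. Then $\xi\asymp a\sqrt n$. For $s>d$, let $k$ be the largest $d$th power at most $\min\{k_n,\eta n\mu^2\}$. Then $a=\eta'\sqrt{k/n}$ and $\xi\asymp k^{3/2}/(n\mu^2)$. In both cases
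$$\xi\asymp\min\{R_n(\mu),\ \sqrt{n\mu^2}\}.$$
Proposition 12 with $M=2$ gives the lower bound. If $R_n(\mu_n)\to\infty$, then $\xi\to\infty$ for each fixed $M$. Hence $\liminf\tau_n\ge\kappa_M$ for every $M$, and $\tau_n\to1$. ∎

**Theorem 10.** Take $M=2$, $b=1/4$ and $\nu$ uniform. Increase $\mu$ if necessary so that $\eta n\mu^2\ge1$. Let $k'=\min\{\lfloor k/2\rfloor,\lfloor\eta n\mu^2\rfloor\}$, and form $2k'$ disjoint groups of $\lfloor k/(2k')\rfloor$ cells each. Let $\psi_j$ be $1$ on group $2j$, $-1$ on group $2j-1$, and zero elsewhere. Then (H1) and (H2) hold with $k'$ in place of $k$.

Take $a=\eta'\sqrt{k'/n}$, with the constant $\eta'\le\eta$ small enough that $2a\le L$. Then every $P_\omega$ lies in $\mathcal T(k,L)$, and
$$\xi=\eta'\,\frac{k'^{3/2}}{n\mu^2}\ge c\min\Big\{1,\frac{k^{3/2}}{n\mu^2}\Big\}.$$
If $\mu$ was increased, then $\eta n\mu^2=1$ and $\xi$ is a positive constant, so the bound also holds for the original $\mu$. Proposition 12 completes the proof. ∎
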